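# The Price of On-the-Fly Inference: Exact Transfer Limits for Gated Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

When the experts of a Mixture-of-Experts model are kept off the GPU, decoding speed depends on the number of bits fetched per token. Systems such as FloE reduce this number by reading a coarse copy of one projection and letting the result decide which other weights to read. We determine how far such input-dependent fetching can go, including the leading constant, for Gaussian weights and inputs in high dimension. Our main theorem shows that any interactive protocol between host and device can be imitated by adaptive noisy measurements of one neuron's pre-activations. Conversely, any such measurement strategy can be run on a passive memory of linear size. For a broad class of paged memories the two bounds match. In particular, predicting which ReLU neurons fire with error rate $\varepsilon$ has a closed-form cost, which grows as $\frac12\log\log(1/\varepsilon)$. Evaluating a SwiGLU expert with mean squared error $D$ costs $(\frac34+o(1))\log(1/D)$ per neuron and input coordinate. If the gate and up projections are stored separately, the constant $\frac34$ rises to $1$.

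## 1 Introduction

Offloading lets a large Mixture-of-Experts (MoE) model run on a small GPU, but every activated expert must then cross a slow bus. Quantization reduces this traffic by shortening each weight. Contextual sparsity reduces it by skipping the neurons that matter little for the current input.

FloE (Zhou et al., 2025) combines the two. It uses a two-bit copy of the up projection to select the gate and down weights to load. Its authors support this choice with a theorem comparing three pruning rules under a model of the activations. Many other designs are possible. A system could use several rounds of refinement, encode neurons jointly, mix the projections, or precompute tables. This raises a more basic question:

*Over all ways of storing an expert and all adaptive ways of reading it, how many bits must be transferred to reach a given accuracy?*

In this paper, we answer the question for Gaussian experts and large pages. The answer is the value of a sequential measurement problem in two dimensions, one for the gate and one for the up pre-activation (Section 3.2). The lower bound allows any number of rounds and unlimited computation on both sides. The matching upper bound uses only stored pages and a bounded number of rounds (Section 3.3).

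We then evaluate the limit (Section 4). A ReLU sparsity predictor with 1% error needs $1.95$ bits per weight, where an ideal fixed-precision copy needs $4.99$. For SwiGLU at high accuracy, storing linear combinations of gate and up rows saves a quarter of the traffic of the best separate storage, and no larger fraction can be saved.

## 2 Related Work

**Input-Dependent Fetching.** Deja Vu (Liu et al., 2023), CATS (Lee et al., 2024) and FloE choose neurons according to the input. PredictiveNet (Lin et al., 2017) predicts ReLU zeros from high-order bits, and Chen et al. (2026) choose the precision of each memory lookup. On the theoretical side, Li and Wootters (2025) trade access against redundancy in linear computations. Balasubramanian et al. (2026) prove a minimax separation for query-dependent reading in inner-product estimation.

**Limits of Compression.** Gao et al. (2019) find the rate–distortion function of a linear model, and Ordentlich and Polyanskiy (2024) find that of Gaussian matrix multiplication. In both, the description of the weights does not depend on the input. Ma and Ishwar (2009) and Braverman et al. (2013) obtain exact interactive limits for functions applied to many independent input pairs. Hadar et al. (2019) obtain one for estimating a correlation. To our knowledge, no exact limit was known for adaptively fetching a nonlinear layer.

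**Communication Lower Bounds.** Chakrabarti and Regev (2012) prove a linear lower bound for Gap-Hamming, which concerns the sign of one inner product. Our main result is a lifting theorem in the sense of Göös et al. (2017), and we borrow their plan of repeatedly restoring regularity during a simulation. Noisy queries appear in the composition theorem of Ben-David and Blais (2020). Those results hold up to constant factors, whereas the differences between fetching schemes lie in the constant.

**Measure Decompositions.** Lemma A.4 is related to the low-information decompositions of Eldan (2020) and El Alaoui and Montanari (2021). They control covariances, and we need exponential moments. Lemma A.5 is related to the projection theorem of Diaconis and Freedman (1984) and to the central limit problem for log-concave inner products studied by Jiang et al. (2019). Our posteriors need not be log-concave.

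## 3 The Limit of On-the-Fly Transfer

### 3.1 Expert Inference with Offloading

An expert has $m$ neurons. Neuron $i$ has input weights $w_i\in\mathbb R^{q\times d}$ and down weights $v_i\in\mathbb R^d$. On input $x\in\mathbb R^d$, the expert computes
$$
z_i=\frac{w_ix}{\sqrt d},\qquad f(x)=\frac1{\sqrt m}\sum_{i=1}^m h(z_i)\,v_i .
$$
Here $q$ is fixed and $h:\mathbb R^q\to\mathbb R$ is continuous with polynomial growth. SwiGLU has $q=2$ and $h(g,u)=\sigma(g)u$, where $\sigma(g)=g/(1+e^{-g})$. All entries of the weights and of $x$ are independent standard Gaussians. Logarithms are natural, so one bit is $\log2$ nats.

The host holds the weights and the device holds $x$. In a **protocol**, they exchange bits using shared and private coins, and the device produces the output. The transcript and the shared coins determine who speaks and when to halt. Let $B_\downarrow$ and $B_\uparrow$ be the expected numbers of nats sent by the host and by the device. Weights cached on the device count as sent.

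### 3.2 Hybrid Compression as Adaptive Measurement

A quantized weight row gives the device a noisy value of a pre-activation. This suggests the following problem in dimension $q$.

A **policy** faces a hidden vector $Z\sim N(0,I_q)$. At each of a bounded number of steps, it chooses a positive definite matrix $\Lambda$ from a finite set and observes $Z+N(0,\Lambda^{-1})$, with fresh noise. Its choices, including when to stop, may be adaptive and random. It ends with an output $Y$.

At every step the posterior of $Z$ is a Gaussian $N(M,\Sigma)$, where $\Sigma^{-1}$ is $I$ plus the matrices chosen so far. The **cost** of the policy is
$$
\tfrac12\,\mathbb E\log\det\Sigma^{-1},
$$
evaluated when it stops.

Let $R_h(D)$ be the infimum of the cost subject to $\mathbb E(h(Z)-Y)^2\le D$. For $q=1$ and $Y\in\{\pm1\}$, let $R_{\rm sign}(\varepsilon)$ be the infimum subject to $\Pr(YZ<0)\le\varepsilon$. Both functions are finite on $(0,\infty)$. They are convex, since policies can be mixed, and hence continuous there.

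An idealized FloE is a two-step policy. It measures the up coordinate coarsely, and measures the gate coordinate finely if the first result is large.

**Question 1.** *Can a general protocol do something that no policy can?*

**Theorem 3.1 (informal).** *As $d\to\infty$, whatever a protocol achieves on a typical neuron, a policy achieves at cost*
$$
\frac{B_\downarrow}{md}+q\,\frac{B_\uparrow}{d}. \tag{1}
$$
*Conversely, a policy of cost $R$ can be run by reading $(R+o(1))d$ stored nats per neuron.*

The formal statement is Theorem A.1.

### 3.3 Memory Layouts

A **layout** consists of $N\ge2$ pages of $\beta$ bits. The neurons are divided into blocks of size $b$. Each page belongs to one block and is an arbitrary function of that block's weights and the shared coins. Taking $b=m$ places no restriction on the contents of a page.

The device reads pages adaptively and outputs $\hat f$. Its **rate** is the expected number of nats read, divided by $md$. Its **distortion** is $d^{-1}\mathbb E|f(x)-\hat f|^2$.

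**Question 2.** *What is the smallest rate of any layout?*

**Theorem 3.2.** *Fix $D>0$ and let $d\to\infty$.*

*(a) If $b=o(d)$, $b\log N=o(\beta)$, and the distortion is at most $D+o(1)$, then the rate is at least $R_h(D)-o(1)$.*

*(b) If $b\to\infty$ and $\beta=o(d)$, then for every $\delta>0$ there are layouts of $O(md)$ bits, read in $O(1)$ rounds, with distortion at most $D$ and rate at most $R_h(D)+\delta$ for large $d$. The implied constants depend on $h$, $D$ and $\delta$.*

*For $q=1$, both parts hold with $R_{\rm sign}$ when the task is to predict the signs of $z_1,\dots,z_m$ with a given average error rate.*

Thus, for memories of size polynomial in $d$, the optimal rate is exactly $R_h(D)$ whenever $b\to\infty$ and $b\log d\ll\beta\ll d$. This covers unrestricted layouts of narrow experts, and blocked layouts of experts of any polynomial width. Part (a) also covers layouts that store each neuron separately.

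## 4 Evaluation

We now evaluate the limit for two tasks that FloE performs: predicting sparsity and computing a SwiGLU expert. The proofs are in Appendix B.

### 4.1 Sparsity Prediction

**Theorem 4.1.** *Let $\Phi$ be the standard normal distribution function. For $0<\varepsilon<1/2$,*
$$
R_{\rm sign}(\varepsilon)=F\big(\Phi^{-1}(1-\varepsilon)\big),\qquad F(t)=\int_0^t e^{-y^2/2}\int_0^y e^{s^2/2}\,ds\,dy .
$$
*In particular, $R_{\rm sign}(\varepsilon)=\frac12\log\log(1/\varepsilon)+O(1)$ as $\varepsilon\to0$.*

**Analysis.** The optimum is approached by refining each neuron until its estimate lies $\Phi^{-1}(1-\varepsilon)$ posterior standard deviations from zero. A single fixed measurement has error $\arcsin(\sqrt\Sigma)/\pi$, so it costs $-\log\sin(\pi\varepsilon)$.

| Error rate | Fixed precision (bits per weight) | Optimal (bits per weight) |
|---|---|---|
| 10% | 1.69 | 0.92 |
| 5% | 2.68 | 1.32 |
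| 1% | 4.99 | 1.95 |

### 4.2 SwiGLU Experts

Call a layout **separated** if each page is designated either a gate page, which does not depend on the up weights, or an up page, which does not depend on the gate weights. Both kinds may depend on the down weights. FloE keeps its gate and up weights apart in this way.

**Theorem 4.2.** *For SwiGLU, as $D\to0$,*
$$
R_h(D)=\big(\tfrac34+o(1)\big)\log(1/D),
$$
*and two measurements suffice to attain this order and constant. Under the hypotheses of Theorem 3.2(a), the limiting rate of separated layouts is at least $(1-o(1))\log(1/D)$.*

**Analysis.** Near a given point, $h$ changes to first order only along its gradient. That direction must be known to accuracy $D^{1/2}$, while accuracy $D^{1/4}$ suffices along the level curve. The device therefore reads both rows coarsely, and then refines the one linear combination that matters for this input. The curvature of the level curves prevents any further saving at leading order.

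## 5 Conclusion

For Gaussian experts, optimal adaptive fetching reduces to a measurement problem for one neuron. The reduction shows that the principle behind FloE, a coarse read followed by selective refinement, loses nothing once the refinement may mix gate and up weights and use several rounds.

The results are asymptotic and make no claim about trained weights. The upper bound uses random codebooks and a large constant storage overhead. Theorem 3.2(a) does not cover pages that hold only a few bits per neuron of their block. For those, only the bound with the uplink term in (1) applies.

## References

- Arlazarov, Dinic, Kronrod, Faradzev (1970). On economical construction of the transitive closure of a directed graph. *Dokl. Akad. Nauk SSSR*.
- Balasubramanian, Bhandari, Kasiviswanathan (2026). Query-dependent reading for quantized inner-product estimation: a minimax separation. arXiv:2610.24890.
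- Bar-Yossef, Jayram, Kumar, Sivakumar (2004). An information statistics approach to data stream and communication complexity. *JCSS*.
- Ben-David, Blais (2020). A tight composition theorem for the randomized query complexity of partial functions. arXiv:2002.10809.
- Braverman, Garg, Pankratov, Weinstein (2013). From information to exact communication. *STOC*.
- Brown, Purves (1973). Measurable selections of extrema. *Ann. Statist.*
- Chakrabarti, Regev (2012). An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*
- Chen et al. (2026). Let the gate decide: per-lookup precision for quantized conditional memory in LLMs. arXiv:2610.35985.
- Csiszár (1974). On an extremum problem of information theory. *Studia Sci. Math. Hungar.*
- Diaconis, Freedman (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.*
- El Alaoui, Montanari (2021). An information-theoretic view of stochastic localization. arXiv:2109.00709.
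- Eldan (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*.
- Equitz, Cover (1991). Successive refinement of information. *IEEE Trans. Inf. Theory*.
- Gao, Liu, Wang, Oh (2019). Rate distortion for model compression: from theory to practice. arXiv:1810.06401.
- Göös, Pitassi, Watson (2017). Query-to-communication lifting for BPP. arXiv:1703.07666.
- Hadar, Liu, Polyanskiy, Shayevitz (2019). Communication complexity of estimating correlations. *STOC*.
- Jiang, Lee, Vempala (2019). A generalized central limit conjecture for convex bodies. arXiv:1909.13127.
- Latała (2006). Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.*
- Lee et al. (2024). CATS: contextually-aware thresholding for sparsity in large language models. *COLM*.
- Lerche (1986). An optimal property of the repeated significance test. *PNAS*.
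- Li, Wootters (2025). Improved bounds on access-redundancy tradeoffs in quantized linear computations. arXiv:2508.00183.
- Lin, Sakr, Kim, Shanbhag (2017). PredictiveNet: an energy-efficient convolutional neural network via zero prediction. *ISCAS*.
- Liu et al. (2023). Deja Vu: contextual sparsity for efficient LLMs at inference time. *ICML*.
- Ma, Ishwar (2009). The infinite-message limit of two-terminal interactive source coding. arXiv:0908.3512.
- Miltersen, Nisan, Safra, Wigderson (1998). On data structures and asymmetric communication complexity. *JCSS*.
- Ordentlich, Polyanskiy (2024). Optimal quantization for matrix multiplication. arXiv:2410.13780.
- Russo, Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Zhou et al. (2025). FloE: on-the-fly MoE inference on memory-constrained GPU. arXiv:2505.05950.

## A Theoretical Analysis

### A.1 Preliminary

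We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and trace norms. We use three standard facts.

- **(P1)** Given the shared coins and the messages so far, the host's input and coins are independent of the device's input and coins.
- **(P2)** $\mathbb E_{\pi'}G\le \mathrm{KL}(\pi'\|\pi)+\log\mathbb E_\pi e^G$.
- **(P3)** If $X$ is standard Gaussian, then $I(X;H)\ge-\frac12\mathbb E\log\det\operatorname{Cov}(X\mid H)$.

Let $X$ have covariance $C$, put $\tilde X=X-\mathbb EX$, and let $K\ge1$. We call $X$, or its law, **$K$-regular** if
$$
\mathbb Ee^{\theta\cdot\tilde X}\le e^{K|\theta|^2/2},\qquad
\mathbb Ee^{\tilde X^\top B\tilde X-\operatorname{tr}CB}\le e^{K\|B\|_F^2}
$$
for all $\theta$ and all symmetric $B$ with $\|B\|\le1/K$.

A standard Gaussian is $8$-regular. If a matrix $w\in\mathbb R^{q\times d}$ is $K$-regular and $\theta\in\mathbb R^q$, then $\theta^\top w$ is $\max(1,|\theta|^4)K$-regular. Second-order expansion of the definition gives $C\preceq KI$ and $\operatorname{Var}(\tilde X^\top B\tilde X)\le2K\|B\|_F^2$ for all symmetric $B$. By duality, every complex random variable $\phi$ satisfies
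$$
|\mathbb E\,\phi\tilde X|^2\le K\,\mathbb E|\phi|^2,\qquad
\|\mathbb E\,\phi(\tilde X\tilde X^\top-C)\|_F^2\le2K\,\mathbb E|\phi|^2. \tag{2}
$$

### A.2 Main Theorem

**Theorem A.1.** *Let $d\to\infty$ with $\log m=o(d)$, and let $i$ be an independent uniform index in $\{1,\dots,m\}$.*

*(a) Consider protocols with outputs $Y_1,\dots,Y_m$ in a fixed Euclidean space. Suppose that $(z_i,Y_i)$ converges in law to $\mathsf P$ and that (1) is at most $R+o(1)$, where $R<\infty$. Then for every $\delta>0$ there is a policy of cost at most $R+\delta$ for which the law of $(Z,Y)$ is within $\delta$ of $\mathsf P$ in total variation.*

*(b) Given a policy of cost $R$, one can store $O(1)$ records of $O(d)$ bits per neuron, computed from its input weights and the shared coins, with the following property. In $O(1)$ rounds the device reads whole records totalling $(R+o(1))d$ nats per neuron in expectation, and $(z_i,Y_i)$ converges to $(Z,Y)$ in total variation.*

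**Corollary A.2.** *If $\log m=o(d)$, $D>0$, and $\mathbb E(h(z_i)-Y_i)^2\le D+o(1)$, then (1) is at least $R_h(D)-o(1)$. The same holds for sign prediction and $R_{\rm sign}$.*

**Remark A.3.** A protocol may leave the weights with a highly non-Gaussian posterior, and a few bits may change that posterior abruptly, for example by completing a hash. We insert extra messages that carry little information and make the posteriors regular. A central limit theorem then makes the pre-activations conditionally Gaussian. We use two strengths of regularity to arrange that every large change of their covariance is caused by one party alone. A policy can treat such a change as chosen in advance.

*Proof of Theorem A.1(a).*

**Step 1: one neuron.** We use the direct-sum argument of Bar-Yossef et al. (2004). Add $i$ to the shared coins and write $w,z,Y$ for $w_i,z_i,Y_i$. Regard all other weights held by the host as its private coins. All information quantities below are conditional on the shared coins.

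By (P1), given the past, a bit carries no information about the receiver's input and at most $\log2$ about the sender's. Since the neurons are independent, the transcript $\Pi$ satisfies
$$
I(w;\Pi)\le B_\downarrow/m,\qquad I(x;\Pi)\le B_\uparrow. \tag{3}
$$
The expected length of the protocol is $O(md)$. We may therefore halt it after $T=md^2$ bits, with output $0$, without changing $\mathsf P$. Note that $\log T=o(d)$.

**Step 2: stages and extra messages.** Fix
$$
L\ge2,\quad K=L^3,\quad 0<\eta\le\frac1{5K},\quad n=\Big\lceil\frac{R+2q+1}{\eta^2}\Big\rceil .
$$
Let $L'=L'(d)\ge L$ tend to infinity so slowly that $\Delta(L'^4,d)\to0$, where $\Delta$ comes from Lemma A.5. A posterior will mean a conditional law given the shared coins and everything sent so far.

Run the protocol for $n$ stages. After each original bit, its sender appends a flag. To compute it, the sender takes the density of the current posterior of its input ($w$ or $x$) relative to the posterior at the start of the stage. The flag is $1$ if this density, at the actual input, is at least $e^{\eta d}$. A stage ends when a flag is $1$ or the protocol halts. Stages after halting are empty.

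After stage $s$, send the following messages from Lemma A.4. Each uses the current posterior of the sender's input and fresh coins.

1. Each party sends a message with parameter $L'$. This gives checkpoint $3s-2$.
2. The host sends a message with parameter $L$. This gives checkpoint $3s-1$.
3. The device sends a message with parameter $L$. This gives checkpoint $3s$.

The original protocol ignores the flags and these messages. Let $H_j$ be the history at checkpoint $j$, where checkpoint $0$ is the start. Both posteriors are $L'^3$-regular at every checkpoint, and $K$-regular when $3\mid j$. Put $Y'=Y$ if the protocol has halted within $n$ stages, and $Y'=0$ otherwise.

**Step 3: information.** We bound $I_w=I(w;H_{3n})$ and $I_x=I(x;H_{3n})$ by the chain rule, treating three kinds of terms.

- Given its sender's input and the earlier original bits, an original bit is independent of the earlier additions. Conditioning on the additions therefore cannot increase its information about that input. These terms are bounded by (3).
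- There are at most $T$ flags, of which at most $n$ equal $1$. They contribute at most $n\log(T+1)=o(d)$.
- The functional $\Psi$ of Lemma A.4 is concave and nonnegative, so no message increases its expectation. It starts below $2qd$ for $w$ and below $2d$ for $x$. By telescoping, the extra messages contribute at most $2qd/L$ to $I_w$ and $2d/L$ to $I_x$. Those with parameter $L'$ contribute at most $2(q+1)d/L'=o(d)$ in total.

Hence
$$
I_w+qI_x\le\big(R+4q/L+o(1)\big)d. \tag{4}
$$

For each stage and party, consider the log-density of the final posterior of the stage relative to the initial one, at the actual input. Its mean is the information revealed about that input in the stage. Its negative part has mean at most $1$. If the party raised a flag, it is at least $\eta d$, since a deterministic message cannot lower the density at the actual input. Therefore
$$
n\eta d\,\Pr(\text{not halted})\le I_w+I_x+2n .
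$$
By (4), $\Pr(Y'\ne Y)\le\eta$ for large $d$.

**Step 4: the remaining covariance.** Let $\bar w_j,\bar x_j$ be the posterior means at checkpoint $j$. Define
$$
\xi_j=\frac{(w-\bar w_j)(x-\bar x_j)}{\sqrt d},\qquad
\Sigma_j=\mathbb E[\xi_j\xi_j^\top\mid H_j],
$$
$$
M_j=z-\xi_j=\frac{\bar w_jx+w\bar x_j-\bar w_j\bar x_j}{\sqrt d}.
$$
By (P1), $M_j$ and $\xi_j$ are orthogonal in $L^2$, so $\mathbb E|M_j|^2+\mathbb E\operatorname{tr}\Sigma_j=q$.

Let $C_w,C_x$ be the posterior covariances at the last checkpoint. By (P3) and (4), they are almost surely positive definite. For any $\Lambda\succ0$,
$$
\operatorname{tr}(\Lambda\Sigma_{3n})=d^{-1}\operatorname{tr}\big(C_w(\Lambda\otimes C_x)\big)\ge q\big(\det C_w\,(\det\Lambda)^d(\det C_x)^q\big)^{1/(qd)}
$$
by the arithmetic–geometric mean inequality. Taking $\Lambda=\Sigma_{3n}^{-1}$ gives $(\det\Sigma_{3n})^d\ge\det C_w(\det C_x)^q$. With (P3) and (4), this yields
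$$
\tfrac12\mathbb E\log\det\Sigma_{3n}^{-1}\le R+4q/L+o(1). \tag{5}
$$

**Step 5: one stage changes little.** With probability at least $1-4Te^{-\eta d}=1-o(1)$, every original bit and every flag has conditional probability at least $e^{-\eta d}$ given the preceding history. On this event, each such symbol multiplies the posterior density of its sender's input by at most $e^{\eta d}$ everywhere.

A party's last zero flag in a stage certifies that its relative density just before that flag was below $e^{\eta d}$ on all inputs that remain possible. From that point it sends at most three symbols: that flag, one bit, and one more flag. A party with no zero flag sends at most two symbols. So both relative densities are at most $e^{4\eta d}$ at the end of the stage.

The messages with parameter $L'$ carry $o(d)$ information in total. By Markov's inequality, with probability $1-o(1)$ each of them produces a posterior with divergence at most $\eta d$ from the preceding one. Both posteriors at checkpoint $3s-2$ then have divergence at most $5\eta d$ from those at checkpoint $3s-3$.

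Apply Lemma A.6 to $\theta^\top w$ and $x$, for every unit $\theta\in\mathbb R^q$. With probability $1-o(1)$,
$$
\Sigma_{3s-2}\succeq\Sigma_{3s-3}-\epsilon I\quad\text{for all }s,\qquad \epsilon:=16K\sqrt{5K\eta}. \tag{6}
$$

**Step 6: the limit.** Put $\Gamma_j=\Sigma_{j-1}$ if $j\equiv1\pmod3$, and $\Gamma_j=\Sigma_j$ otherwise. Define
$$
S_j=(M_0,\Sigma_0,\dots,M_j,\Sigma_j,\Gamma_{j+1}),
$$
with $Y'$ in place of $\Gamma_{j+1}$ when $j=3n$.

Given $H_j$, every coordinate of $S_j$ is a function of the device's input and coins plus a function of the host's. For $M_0,\dots,M_j$, this follows from their formula. The matrix $\Gamma_{j+1}$ is determined by $H_j$ and at most one further message, and $Y'$ is computed by the device.

By (P1), for every real vector $\alpha$, the conditional expectation of $e^{\mathrm i\alpha\cdot S_j}$ given $(H_j,x,w)$ therefore has the form $\phi_1(x)\phi_2(w)$. The factors depend on $H_j$ and have modulus at most $1$. Lemma A.5, applied conditionally on $H_j$, gives
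$$
\mathbb E\Big[e^{\mathrm i\alpha\cdot S_j}\Big(e^{\mathrm i\theta\cdot(z-M_j)}-e^{-\theta^\top\Sigma_j\theta/2}\Big)\Big]\longrightarrow0
\quad\text{for all }\alpha,\theta. \tag{7}
$$

The variables $(z,S_{3n})$ are tight. Take a subsequential limit $(Z,S_{3n})$, keeping the names of the coordinates. It has the following properties.

- By (7), the law of $Z$ given $S_j$ is $N(M_j,\Sigma_j)$.
- By (6), $\Sigma_j\succeq\Gamma_j-\epsilon I$ almost surely.
- Inequality (5) holds without the $o(1)$. This follows from Fatou's lemma, since $\mathbb E\operatorname{tr}\Sigma_{3n}\le q$ makes $(\log\det\Sigma_{3n})_+$ uniformly integrable.
- The law of $(Z,Y')$ is within $\eta$ of $\mathsf P$, since total variation is lower semicontinuous under weak convergence.

Put $r=R+4q/L$. For small $\eta$, Lemma A.7 gives a policy of cost at most $r-\frac q2\log(1-3\sqrt\epsilon)$ whose law is within $\eta+4r/\log(1/\epsilon)$ of $\mathsf P$. Choose $L$ large and then $\eta$ small. ∎

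*Proof of Theorem A.1(b).* We use successive refinement (Equitz and Cover, 1991) along a tree. The nodes are the finitely many sequences of measurements that the policy may choose. A node $a$ has a posterior covariance $\Sigma_a$ and a residual $e_a\in\mathbb R^{q\times d}$. The residual at the root is $w_i$.

For a child $a'$ of $a$, choose $A$ with $\Sigma_a=AA^\top$ and $\Sigma_{a'}=A\operatorname{diag}(\lambda_1,\dots,\lambda_q)A^\top$. Here $0<\lambda_j<1$. For each row $r_j$ of $A^{-1}e_a$, draw from the shared coins $\lceil\lambda_j^{-d/2}\rceil$ independent uniform points on the sphere of radius $\sqrt{(1-\lambda_j)d}$. Let $c_j$ be the point with the largest inner product with $r_j$. The record of $a'$ consists of the $q$ chosen indices. Let $E_{a'}$ be $A$ times the matrix with rows $c_j$, and set $e_{a'}=e_a-E_{a'}$.

Suppose inductively that $e_ae_a^\top/d\to\Sigma_a$ in probability. A spherical cap of cosine $t$ has measure $(1-t^2)^{d/2+o(d)}$, so the cosine between $c_j$ and $r_j$ tends to $\sqrt{1-\lambda_j}$. By rotational symmetry,
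$$
c_j=(1-\lambda_j)r_j+\sqrt{\lambda_j(1-\lambda_j)d}\;\omega_j+o_{\Pr}(\sqrt d),
$$
where, given all earlier choices, $\omega_j$ is a uniform unit vector orthogonal to $r_j$. It is asymptotically orthogonal to any bounded number of earlier vectors.

Thus, along every path $a_0,\dots,a_k$ from the root, the Gram matrix of the rows of $E_{a_1},\dots,E_{a_k},e_{a_k}$, divided by $d$, tends in probability to
$$
\operatorname{diag}\big(\Sigma_{a_0}-\Sigma_{a_1},\ \dots,\ \Sigma_{a_{k-1}}-\Sigma_{a_k},\ \Sigma_{a_k}\big).
$$
This matrix is positive definite, and $x$ is an independent Gaussian. The products of these rows with $x/\sqrt d$ therefore converge in total variation to a Gaussian with this covariance. That is the joint law of the increments of $M$ and of the final error $Z-M$ under this fixed sequence of measurements.

The increments determine the observations, so the device can run the policy on the values $E_ax/\sqrt d$. Summing over the finitely many paths proves convergence of the path jointly with $(z_i,Y_i)$. The records on the path to $a$ total $\frac d2\log\det\Sigma_a^{-1}+O(1)$ nats. ∎

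*Proof of Corollary A.2.* We may pass to a subsequence on which (1) tends to a finite $R$. The loss bound makes $Y_i$ tight, so we may also assume $(z_i,Y_i)\to\mathsf P$. By Fatou's lemma, the loss under $\mathsf P$ is at most $D$.

Take the policy of Theorem A.1(a) and clip its output to $[-t,t]$. If $h_t$ denotes $h$ clipped in the same way, the root mean squared error is at most
$$
\|h(Z)-h_t(Z)\|_{L^2}+(D+4t^2\delta)^{1/2}.
$$
Let $\delta\to0$ and then $t\to\infty$. Continuity of $R_h$ gives $R\ge R_h(D)$. The sign loss is bounded and lower semicontinuous, so the same argument applies with rounding to $\pm1$ in place of clipping. ∎

*Proof of Theorem 3.2.* (a) We may assume that the rate is bounded. For a block $\mathcal J$, let $f_{\mathcal J}=b^{-1/2}\sum_{i\in\mathcal J}h(z_i)v_i$. Let $\hat f_{\mathcal J}$ be its conditional mean given $x$, all coins, and the pages read. Each read constrains only one block, so the blocks remain independent under this conditioning. Hence
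$$
\mathbb E|f-\hat f|^2\ge\frac bm\sum_{\mathcal J}\mathbb E|f_{\mathcal J}-\hat f_{\mathcal J}|^2 .
$$

We turn reads into communication as in Miltersen et al. (1998). Choose $\mathcal J$ uniformly. Add to the shared coins this choice, all weights outside $\mathcal J$, and the $d\times b$ down matrix $V$ of $\mathcal J$. The device simulates the reader. When it needs a page of $\mathcal J$, it sends the address and the host returns the page.

This is a protocol for $b$ neurons, and $B_\downarrow/(bd)$ equals the rate. Moreover,
$$
B_\uparrow/d=O(b\log N/\beta)+O(1/d)=o(1).
$$
Since $b=o(d)$, the least singular value of $V$ is at least $(1-o(1))\sqrt d$ on an event of probability $1-o(1)$, independent of the $z_i$. On this event the device outputs $Y=\sqrt b\,V^+\hat f_{\mathcal J}$, where $V^+$ is the pseudoinverse. Otherwise it outputs $0$. Then $\mathbb E(h(z_i)-Y_i)^2\le D+o(1)$, and Corollary A.2 applies. For signs, the device simply outputs its predictions for $\mathcal J$.

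(b) By continuity, some policy has loss below $D$ and cost below $R_h(D)+\delta/2$. After clipping and rounding, its output takes finitely many values. Use Theorem A.1(b), whose construction treats each neuron separately. Padding records to whole pages costs $o(d)$ per neuron. The same argument completes the proof for signs.

For the down projection we use lookup tables (Arlazarov et al., 1970). Split each block into groups of between $k$ and $2k$ neurons. For every group and every nonzero output pattern $y$, store the Gaussian vector $\sum_iy_iv_i/|y|$, quantized coordinatewise. Use an odd $s$-bit quantizer with mean squared error at most $\gamma$. The device reads at most one such vector per group, adding at most $s\log2/k+o(1)$ to the rate.

The outputs $Y_i$ are independent of the down weights. So $m^{-1/2}\sum_iY_iv_i$ has distortion $\mathbb E(h(z_i)-Y_i)^2$, which tends to the loss of the policy by uniform integrability. Given the outputs, the quantization errors are centered and independent across groups. Their total mean square per coordinate is at most $\gamma\,\mathbb EY_i^2$. Use the triangle inequality, and choose $\gamma$ small and then $k$ large. The storage is $O(md)$. ∎

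### A.3 Technical Proof

For a law $\pi$ on $\mathbb R^k$ with finite covariance $C$, put $\Psi(\pi)=\operatorname{tr}C+\log\det(I+C)$.

**Lemma A.4.** *The functional $\Psi$ is concave. For $X\sim\pi$ and $L\ge2$, there is a random message $J$ such that the posterior $\pi_J$ is almost surely $L^3$-regular and*
$$
L\cdot I(X;J)\le\Psi(\pi)-\mathbb E\Psi(\pi_J).
$$

*Proof.* We use the optimality conditions of a rate–distortion problem (cf. Csiszár, 1974). For $y=(\mu,A)$ with $A\succ0$, define
$$
\ell_y(X)=(X-\mu)^\top(I+A)(X-\mu)+\operatorname{tr}A-\log\det A-k\ \ge0 .
$$
The function $y\mapsto\mathbb E_\pi\ell_y$ has the unique minimizer $(\mathbb EX,(I+C)^{-1})$, with value $\Psi(\pi)$. As an infimum of linear functionals, $\Psi$ is concave.

For a subprobability measure $Q$ on the parameters $y$, let $G_Q(X)=\int e^{-\ell_y(X)/L}\,Q(dy)\le1$. The integrand is continuous in $y$ and vanishes at infinity of the parameter space. By Fatou's lemma, $\mathbb E\log G_Q$ is upper semicontinuous on the vaguely compact set of such measures. Let $Q$ be a maximizer. It has mass one, since otherwise it could be rescaled. Comparison with a point mass gives $\mathbb E\log G_Q\ge-\Psi(\pi)/L$.

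Put $\rho_y=e^{-\ell_y/L}/G_Q$. Compare $Q$ with $(1-t)Q+t\delta_y$ and let $t\downarrow0$. Monotone convergence gives $\mathbb E_\pi\rho_y\le1$ for every $y$. Since $\int\rho_y\,Q(dy)=1$, equality holds for $Q$-almost every $y$.

Draw $J$ from $\rho_y(X)Q(dy)$. Then $J\sim Q$, the posterior is $\pi_y=\rho_y\pi$, and
$$
L\cdot I(X;J)=-\mathbb E\ell_J(X)-L\,\mathbb E\log G_Q\le\Psi(\pi)-\mathbb E\Psi(\pi_J).
$$
Moreover, for $Q$-almost every $y=(\mu,A)$ and every $y'$,
$$
\mathbb E_{\pi_y}e^{(\ell_y-\ell_{y'})/L}=\mathbb E_\pi\rho_{y'}\le1. \tag{8}
$$
By Jensen's inequality, $y$ minimizes the expected loss under $\pi_y$. Hence $\mu$ is the mean of $\pi_y$ and $A=(I+C_y)^{-1}$, where $C_y$ is its covariance.

Taking $y'=(\mu+\frac L2(I+A)^{-1}\theta,\,A)$ in (8) gives $\mathbb E_{\pi_y}e^{\theta\cdot\tilde X}\le e^{L|\theta|^2/4}$. In particular, $\|A^{-1}\|\le1+L/2\le L$.

Next take $y'=(\mu,A-LB)$ with $\|B\|\le L^{-3}$. The matrix $E=LA^{-1/2}BA^{-1/2}$ has norm at most $1/2$, so $\log\det(I-E)\ge-\operatorname{tr}E-\|E\|_F^2$. Therefore
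$$
\ell_y-\ell_{y'}=L\tilde X^\top B\tilde X+L\operatorname{tr}B+\log\det(I-E)
\ge L\big(\tilde X^\top B\tilde X-\operatorname{tr}C_yB\big)-L^4\|B\|_F^2 .
$$
Now (8) gives the second regularity inequality. ∎

The message can be chosen measurably in $\pi$. Indeed, a jointly Borel objective that is upper semicontinuous in a variable ranging over a compact metric space has a Borel maximizer (Brown and Purves, 1973).

**Lemma A.5.** *There is a function $\Delta(K,d)$, tending to $0$ as $d\to\infty$ for each fixed $K$, with the following property. Let $x,w\in\mathbb R^d$ be independent, centered and $K$-regular, and let $\phi_1,\phi_2$ be complex functions of modulus at most $1$. Then*
$$
\Big|\mathbb E\,\phi_1(x)\phi_2(w)\Big(e^{\mathrm i\,w\cdot x/\sqrt d}-e^{-\operatorname{tr}(C_wC_x)/(2d)}\Big)\Big|\le\Delta(K,d).
$$

*Proof.* Write $C=C_w$ and define
$$
\psi(a)=\mathbb E\,\phi_2(w)e^{\mathrm ia\cdot w},\qquad r(a)=\nabla\psi(a)+\psi(a)Ca .
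$$
Differentiating $e^{s^2a^\top Ca/2}\psi(sa)$ in $s$ gives
$$
\big|\psi(a)-e^{-a^\top Ca/2}\psi(0)\big|\le\int_0^1|a\cdot r(sa)|\,ds. \tag{9}
$$
On the ball $\mathcal B=\{|a|^2\le2K\}$, (2) gives $|r(a)|\le\varrho:=\sqrt K+K\sqrt{2K}$.

We show that $r(a)$ can be recovered from a very noisy copy of $a$. The idea is suggested by the Gaussian smoothing in Latała (2006). Fix $t>0$, let $\gamma\sim N(0,t^2I/d)$ be independent, and put $c=e^{-t^2\operatorname{tr}C/(2d)}\ge e^{-t^2K/2}$. We claim that
$$
\mathbb E_\gamma|r(a+\gamma)-c\,r(a)|=O(d^{-1/4})\qquad(a\in\mathcal B), \tag{10}
$$
where all implied constants depend only on $K$ and $t$.

Let $\phi=\phi_2(w)e^{\mathrm ia\cdot w}$ and $c(w)=e^{-t^2|w|^2/(2d)}$. Regularity gives $\mathbb E(c(w)-c)^2=O(1/d)$. Define the remainders
$$
\chi_0(w)=e^{\mathrm i\gamma\cdot w}-c(w),\qquad\chi_1(w)=\chi_0(w)-\mathrm i\,c(w)\,\gamma\cdot w .
$$
With $\kappa=t^2w\cdot w'/d$, Gaussian integration gives
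$$
\mathbb E_\gamma\chi_0(w)\overline{\chi_0(w')}=c(w)c(w')(e^\kappa-1),\qquad
\mathbb E_\gamma\chi_1(w)\overline{\chi_1(w')}=c(w)c(w')(e^\kappa-1-\kappa).
$$
Since $c(w)c(w')e^{|\kappa|}\le1$, these have modulus at most $|\kappa|$ and $\kappa^2$ respectively. For an independent copy $w'$, regularity gives $\mathbb E|w\cdot w'|^3=O(d^{3/2})$. Hence
$$
\mathbb E_\gamma|\mathbb E_w\phi\chi_0|^2\le\mathbb E|\kappa|=O(d^{-1/2}),\qquad
\mathbb E_\gamma|\mathbb E_w\phi\chi_1w|^2\le\mathbb E|w\cdot w'|\kappa^2=O(d^{-1/2}).
$$
By (2), we also have
$$
\big|\mathbb E\,\phi\,(c(w)-c)\,w\big|=O(d^{-1/2}),\qquad
\big\|\mathbb E\,\phi\,c(w)\,ww^\top-c\,\psi(a)C\big\|_F=O(1).
$$
A matrix of Frobenius norm $O(1)$ maps $\gamma$ to a vector of $L^2$ norm $O(d^{-1/2})$. So, with errors measured in $L^2(\gamma)$,
$$
\psi(a+\gamma)=c\,\psi(a)+O(d^{-1/4}),\qquad
\nabla\psi(a+\gamma)=c\,\nabla\psi(a)-c\,\psi(a)C\gamma+O(d^{-1/4}).
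$$
The terms in $C\gamma$ cancel in $r(a+\gamma)$, and the Cauchy–Schwarz inequality gives (10).

Now let $\hat x=x/\sqrt d$, which lies in $\mathcal B$ with probability $1-O(1/d)$. Fix $s\in[0,1]$ and put $U=s\hat x+\gamma$. The Gaussian channel bound gives $I(x;U)\le Kd/(2t^2)$. Let $v(U)$ be the projection of $r(U)/c$ onto the ball of radius $\varrho$ in $\mathbb C^d$. By (10),
$$
\mathbb E\,\mathbf 1_{\hat x\in\mathcal B}\,|v(U)-r(s\hat x)|=O(d^{-1/4}).
$$
If $x$ and $U$ were independent, we would have $\mathbb Ee^{\lambda|\hat x\cdot\operatorname{Re}v(U)|}\le2e^{\lambda^2K\varrho^2/(2d)}$, and likewise for the imaginary part. Apply (P2) and optimize over $\lambda$, as in Russo and Zou (2016):
$$
\mathbb E|\hat x\cdot v(U)|\le2\varrho\sqrt{2K\big(I(x;U)+\log2\big)/d}\le2\varrho K/t+o(1).
$$
Combining these estimates with (9) yields
$$
\mathbb E\big|\psi(\hat x)-e^{-\hat x^\top C\hat x/2}\psi(0)\big|\le2\varrho K/t+o(1),
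$$
uniformly over the two laws and $\phi_2$. Finally, $\hat x^\top C\hat x$ has mean $\operatorname{tr}(CC_x)/d$ and variance at most $2K^3/d$. Let $d\to\infty$ and then $t\to\infty$. ∎

**Lemma A.6.** *Let $\pi,\nu$ be $K$-regular laws on $\mathbb R^d$. Suppose that $\mathrm{KL}(\pi'\|\pi)$ and $\mathrm{KL}(\nu'\|\nu)$ are at most $\kappa d$, where $0<\kappa\le1/K$. Then the covariances satisfy*
$$
\operatorname{tr}(C_{\pi'}C_{\nu'})\ge\operatorname{tr}(C_\pi C_\nu)-16K\sqrt{K\kappa}\,d .
$$

*Proof.* Let $a$ be the difference of the means of $\pi'$ and $\pi$. Applying (P2) to linear functions gives $|a|^2\le2K\kappa d\le2\sqrt{K\kappa}\,d$. Applying it to the quadratic form $\sqrt{\kappa/K}\,B$, with $\|B\|\le1$, gives
$$
\operatorname{tr}\big(B(C_{\pi'}+aa^\top-C_\pi)\big)\le2\sqrt{K\kappa}\,d .
$$
Thus $E=C_{\pi'}-C_\pi$ has trace norm at most $4\sqrt{K\kappa}\,d$, and so does $E'=C_{\nu'}-C_\nu$. Their negative parts have operator norm at most $K$, because $C_\pi,C_\nu\preceq KI$. Hence
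$$
\operatorname{tr}(EE')\ge-\operatorname{tr}(E_+E'_-)-\operatorname{tr}(E_-E'_+)\ge-K\big(\|E\|_*+\|E'\|_*\big).
$$
The same lower bound holds for $\operatorname{tr}(EC_\nu)+\operatorname{tr}(C_\pi E')$. Add the two. ∎

**Lemma A.7.** *Let $S_0,\dots,S_n$ be random vectors, each a function of the next, with $S_0$ constant. Suppose that the law of $Z$ given $S_j$ is $N(M_j,\Sigma_j)$, with $(M_0,\Sigma_0)=(0,I)$. Let $\Gamma_j\in\{\Sigma_{j-1},\Sigma_j\}$ be a function of $S_{j-1}$ such that $\Sigma_j\succeq\Gamma_j-\epsilon I$, where $0<\epsilon\le1/16$. Suppose that $\frac12\mathbb E\log\det\Sigma_n^{-1}\le r$.*

*Then there is a policy of cost at most $r-\frac q2\log(1-3\sqrt\epsilon)$ for which $(Z,Y)$ is within $4r/\log(1/\epsilon)$ of $(Z,S_n)$ in total variation.*

*Proof.* Computing $\mathbb E[e^{t\theta\cdot Z}\mid S_j]$ in two ways gives
$$
\mathbb E\Big[\exp\Big(t\theta\cdot(M_{j+1}-M_j)+\tfrac{t^2}2\theta^\top(\Sigma_{j+1}-\Sigma_j)\theta\Big)\,\Big|\,S_j\Big]=1 .
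$$
Let $t\to\infty$ for each rational $\theta$. Fatou's lemma shows that $\Sigma_{j+1}\preceq\Sigma_j$ almost surely. So $\Gamma_{j+1}\preceq\Sigma_j\preceq\Gamma_j\preceq I$.

Set $\Sigma_0'=I$. For $j\ge1$, choose $\Sigma_j'$ from a fixed finite set of symmetric matrices, within $\epsilon/(3n)$ of $\Gamma_j-\epsilon(1+j/n)I$ in operator norm. Then $\Sigma_j'$ is a function of $S_{j-1}$, and
$$
\Sigma_j'\prec\Sigma_{j-1}',\qquad\Gamma_j-3\epsilon I\preceq\Sigma_j'\preceq\Sigma_j .
$$

The policy generates its own copy of $S_0,S_1,\dots$. Before step $j$, it gives up if $\Gamma_j$ has an eigenvalue below $\sqrt\epsilon$. Otherwise it measures with precision $(\Sigma_j')^{-1}-(\Sigma_{j-1}')^{-1}\succ0$, reaching a posterior $N(M_j',\Sigma_j')$. Until it gives up, we maintain two properties: the copy of $S_j$ has the correct law, and
$$
M_j'\mid S_j\ \sim\ N(M_j,\Sigma_j-\Sigma_j'). \tag{11}
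$$
Both hold for $j=0$.

Suppose they hold for $j-1$. Given the policy's past, $M_j'-M_{j-1}'$ has law $N(0,\Sigma_{j-1}'-\Sigma_j')$. Hence $M_j'$ given $S_{j-1}$ has law $N(M_{j-1},\Sigma_{j-1}-\Sigma_j')$.

In the original model, draw $V$ from $N(M_j,\Sigma_j-\Sigma_j')$ given $S_j$. Since $\Sigma_j'$ is a function of $S_{j-1}$,
$$
\mathbb E[e^{\mathrm i\theta\cdot V}\mid S_{j-1}]=e^{\theta^\top\Sigma_j'\theta/2}\,\mathbb E[e^{\mathrm i\theta\cdot Z}\mid S_{j-1}] .
$$
So $(S_{j-1},V)$ and $(S_{j-1},M_j')$ have the same law. The policy uses its coins to draw $S_j$ from its conditional law given $S_{j-1}$ and $V=M_j'$. This restores both properties.

After step $n$, the policy outputs $S_n$. Given its past, $Z-M_n'$ has law $N(0,\Sigma_n')$. With (11), this shows that $(Z,S_n)$ has the correct law on the event that the policy never gives up.

In the original model, the condition for giving up implies $\frac12\log\det\Sigma_n^{-1}\ge\frac14\log(1/\epsilon)$. By Markov's inequality, it has probability at most $4r/\log(1/\epsilon)$. Finally, every executed step satisfies
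$$
\Sigma_j'\succeq(1-3\sqrt\epsilon)\Gamma_j\succeq(1-3\sqrt\epsilon)\Sigma_n,
$$
which gives the bound on the cost. ∎

## B Details of the Evaluation

*Proof of Theorem 4.1.* The function $F$ is even and Lipschitz, and $F''(t)+tF'(t)=1$. Hence $F(\mu/\sqrt s)+\frac12\log s$ solves the heat equation $\partial_s=\frac12\partial_\mu^2$. A measurement that lowers the variance from $s$ to $s'$ adds $N(0,s-s')$ to the mean. So $F(M/\sqrt\Sigma)+\frac12\log\Sigma$ is a martingale started at $0$, and every policy satisfies
$$
\text{cost}=\mathbb E\,F\big(|M|/\sqrt\Sigma\big).
$$
Its error is at least $\mathbb E\,\Phi(-|M|/\sqrt\Sigma)$.

Put $c(\varepsilon)=F(t_\varepsilon)$, where $t_\varepsilon=\Phi^{-1}(1-\varepsilon)$. Then $c'(\varepsilon)=-\sqrt{2\pi}\int_0^{t_\varepsilon}e^{s^2/2}ds$, so $c$ is decreasing and convex on $(0,1/2]$. Jensen's inequality gives $R_{\rm sign}(\varepsilon)\ge c(\varepsilon)$.

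For the upper bound we use a repeated significance test (cf. Lerche, 1986). Take $\Sigma_k=e^{-2k\delta}$. The ratios $X_k=M_k/\sqrt{\Sigma_k}$ satisfy
$$
X_{k+1}=e^\delta X_k+\sqrt{e^{2\delta}-1}\,\zeta_{k+1}
$$
with independent standard Gaussians $\zeta_k$. Stop when $|X_k|\ge t_\varepsilon$ or $k=\lceil H/\delta\rceil$, and output the sign of $X_k$.

The overshoot is at most $t_\varepsilon(e^\delta-1)+\sqrt{e^{2\delta}-1}\max_{k\le\lceil H/\delta\rceil}|\zeta_k|$. For fixed $H$, this tends to $0$ in $L^1$ as $\delta\to0$. So the cost is at most $c(\varepsilon)+o(1)$. By Markov's inequality, the error is at most $\varepsilon+(c(\varepsilon)+o(1))/H$. Let $H\to\infty$ and use continuity.

The asymptotic formula follows from $F'(t)=1/t+O(t^{-3})$ and $t_\varepsilon^2\sim2\log(1/\varepsilon)$. ∎

*Proof of Theorem 4.2.*

**Upper bound.** First measure to reach $\Sigma_1=\sqrt D\,I$. Choose a unit vector $e$ from a finite set, within angle $D^{1/4}$ of $\nabla h(M_1)$. Then measure to reach
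$$
\Sigma_2=D\,ee^\top+\tfrac12\sqrt D\,(I-ee^\top),
$$
and output $Y=h(M_1)+\nabla h(M_1)\cdot(M_2-M_1)$.

The error is $\nabla h(M_1)\cdot(Z-M_2)$ plus a Taylor remainder. The first term has mean square at most $2D\,\mathbb E|\nabla h(M_1)|^2=O(D)$. The remainder is $O\big((1+|Z|+|M_1|)|Z-M_1|^2\big)$, so its mean square is also $O(D)$. The cost is $\frac34\log(1/D)+\frac12\log2$. Rescaling $D$ by a constant gives $R_h(D)\le\frac34\log(1/D)+O(1)$.

**Lower bound.** Take policies with loss at most $D\to0$, and let $N(M,\Sigma)$ be the final posterior. Let $\mathcal V$ be the variance of $h$ under it, so that $\mathbb E\mathcal V\le D$.

The pairs $(M,\Sigma)$ are tight. In any subsequential limit, $\mathcal V=0$ almost surely and the laws $N(M,\Sigma)$ average to $N(0,I)$. The only lines on which $\sigma(g)u$ is constant are the two axes, which have Gaussian measure zero. Hence $\Sigma\to0$ and $M\to N(0,I)$ in law.

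Let $a$ and $H$ be the posterior means of $\nabla h$ and $\nabla^2h$. Let $1\ge\lambda_1\ge\lambda_2$ be the eigenvalues of $\Sigma$. Keeping the Hermite components of degrees one and two gives
$$
\mathcal V\ge a^\top\Sigma a+\tfrac12\|\Sigma^{1/2}H\Sigma^{1/2}\|_F^2\ge c_*\max(\lambda_2,\lambda_1^2),
$$
where
$$
c_*=\min\Big\{|a|^2,\ \min_{|e|=1}\big[(a\cdot e)^2+\tfrac12(e^\top He)^2\big]\Big\}.
$$
For the bound by $\lambda_1^2$, take $e$ to be the top eigenvector of $\Sigma$. Consequently, $\det\Sigma\le(\mathcal V/c_*)^{3/2}$.

The quantity $c_*$ is continuous in $(M,\Sigma)$. At $\Sigma=0$ and $M=(g,u)$, the gradient is $(\sigma'u,\sigma)$. The orthogonal vector $\tau=(\sigma,-\sigma'u)$ satisfies
$$
\tau^\top\nabla^2h\,\tau=u\,\sigma\,(\sigma\sigma''-2\sigma'^2).
$$
The last factor is analytic in $g$ and equals $-1/2$ at $g=0$. So $c_*$ converges in law to an almost surely positive variable.

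For every $\delta>0$, it follows that $\mathcal V/c_*\le D^{1-\delta}$ with probability $1-o(1)$. Since $\log\det\Sigma^{-1}\ge0$ always, the cost is at least $(\frac34(1-\delta)-o(1))\log(1/D)$.

**Separated layouts.** The proof of Theorem 3.2(a) produces estimates $Y_i$ of $\sigma(g_i)u_i$ with loss at most $D+o(1)$. Pass to a subsequence on which $(g_i,u_i,Y_i)$ converges in law to $(g,u,Y)$, and the rates of gate pages and up pages converge to $R_g$ and $R_u$. We may assume both are finite.

Add the up weights to the shared coins. The device can then compute the up pages and $u_i$ by itself. This is a protocol with $q=1$ and downlink rate $R_g$, which can output $(Y_i,u_i)$. Exchanging the roles gives one with rate $R_u$ that outputs $(Y_i,g_i)$.

Fix $\delta>0$ and let $D\to0$. With probability $1-o(1)$, both $|\sigma(g)-Y/u|$ and $|u-Y/\sigma(g)|$ are at most $D^{1/2-\delta}$. By Theorem A.1(a), there is therefore a scalar policy of cost at most $R_g+o(1)$ whose output $y$ satisfies
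$$
|\varphi(Z)-y|\le D^{1/2-\delta}\quad\text{with probability }1-o(1),
$$
where $\varphi=\sigma$. There is likewise one of cost at most $R_u+o(1)$ with $\varphi$ the identity.

In both cases, $\varphi$ has at most two intervals of monotonicity. Hence the set
$$
\{z:\ |\varphi(z)-y|\le D^{1/2-\delta},\ |\varphi'(z)|\ge D^\delta\}
$$
has length at most $4D^{1/2-2\delta}$. It contains $Z$ with probability $1-o(1)$. However, its posterior probability is at most $4D^\delta$ whenever $\Sigma\ge D^{1-6\delta}$. So $\Sigma<D^{1-6\delta}$ with probability $1-o(1)$.

Each of $R_g$ and $R_u$ is thus at least $(\frac12-3\delta-o(1))\log(1/D)$. Add the two bounds and let $\delta\to0$. ∎
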